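\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\geo}[1]{\langle #1\rangle}

\title{The Non-Adaptive Search and Rescue Game on a Cycle\\ with Any Number of Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the search and rescue game, a Searcher tries to reach $k$ hidden targets, and she survives the search of each vertex with a given success probability. For cycles with equal success probabilities, Lidbetter and Xie solved the game with one target, and with several targets when the Searcher is adaptive. We study the non-adaptive game, which they left open apart from special cases. For arbitrary $k$ and arbitrary success probabilities, we show that systematic sampling is optimal for the Hider, and we solve the game by linear programs of quadratic size. For $k\ge2$ and a common success probability $p$, we obtain a closed form under either of two explicit conditions. For fixed $p$, these cover every $k\ge C_p n^{2/3}$, where $n$ is the number of hiding places. In the continuous game, we prove that the upper bound of Lidbetter and Xie is the exact value when $k \ge 2$ and either $p\ge0.05$ or $\log(1/p)\le\max\{k,k^{3/2}/7\}$. The order $k^{3/2}$ is best possible. We also determine the continuous value up to a factor $1+O(k^{-1/3})$, uniformly in $p$.
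\end{abstract}

\section{Introduction}

\citet{L20} proposed the \emph{search and rescue game} as a model of search that is dangerous for the Searcher. A Hider places $k$ targets at vertices of a graph. The Searcher inspects the vertices in turn, and each inspection may put an end to the operation. She wants to maximize the probability of rescuing every target, and the Hider wants to minimize it. She moves by \emph{expanding search} \citep{AL13}, so each new vertex must be adjacent to the region already inspected.

The closest earlier work is that of \citet{LX}, who studied a cycle with $n$ hiding places. For one target, they solved the game when the success probabilities are equal (their Theorem~3), when $n=3$, and under a condition that makes two pure strategies enough for each player. For several targets and equal probabilities, they solved the variant with an \emph{adaptive} Searcher, who may react to what she finds (their Theorems~10 and~11). In the original, \emph{non-adaptive} game she commits to an order in advance. With several targets, they solved this game for $k=n-1$. For its continuous version they gave upper and lower bounds (their Proposition~12), whose ratio is unbounded as the success probability tends to zero. Here we treat the non-adaptive game for every $k$, and in particular the one-target game with arbitrary probabilities.

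Other extensions of the game have concerned a single target. \citet{HL23} placed the game without a graph in a polymatroid framework, and \citet{BF23} studied it on partially ordered sets. For one target on a cycle, a polynomial-time algorithm can also be obtained by combining dynamic programming with the best-response methods discussed by \citet{HLP19}. With many targets, both players have exponentially many pure strategies.

We borrow several ideas. The Hider's strategies use the systematic sampling of \citet{M49}, known in security games as comb sampling \citep{T10}. Its uniform case, together with searches that change direction once, was used by \citet{L13} for the game whose payoff is the search time. Describing a random path by a flow is standard; see \citet{WW95}. Lemma~\ref{lem:partition} uses random lengths with a constant sum, an idea familiar from complete mixability \citep{WW11}.

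After the definitions in Section~\ref{sec:prelim}, we solve the discrete game for arbitrary $k$ and arbitrary success probabilities by linear programming in Section~\ref{sec:general}. In Section~\ref{sec:equal} we take $k\ge2$ and a common probability $p$, and give a formula for the value. It holds, in particular, if $k\ge n\log(1/p)$ or $k^3\ge41n^2(1-p)^2/p$.

Section~\ref{sec:cont} concerns the continuous game. For $k\ge2$, we show that the upper bound of \citet{LX} is exact if $p\ge0.05$ or $\log(1/p)\le\max\{k,k^{3/2}/7\}$. For large $k$, it fails to be exact for some $p$ with $\log(1/p)\le4k^{3/2}$. We then give estimates, covering all $p$, whose relative error tends to zero as $k$ grows. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The cycle $C_n$ has vertices $0,1,\ldots,n$ in clockwise order, and $0$ is the root. Each $v\in[n]=\{1,\ldots,n\}$ has a success probability $p_v\in(0,1)$. The Hider chooses $H\subseteq[n]$ with $|H|=k$, where $1\le k\le n$. The Searcher chooses an ordering $\sigma$ of $[n]$ in which each vertex is adjacent to the root or to an earlier vertex. The payoff $P(H,\sigma)$ is the product of the success probabilities of the vertices up to and including the last target. We write $V$ for the value.

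An \emph{interval} is a possibly empty set of consecutive elements of $[n]$. The last $u$ vertices of a search form an interval $I_u$, so a search is the same thing as a chain of intervals
\[
\emptyset=I_0\subset I_1\subset\cdots\subset I_n=[n].
\]
Let $\pi(I)=\prod_{v\in[n]\setminus I}p_v$. The payoff is $\pi(I_u)$ for the largest $u$ such that $I_u$ contains no target. Hence
\begin{equation}\label{eq:payoff}
P(H,\sigma)=\pi(\emptyset)+\sum_{u=1}^n\bigl(\pi(I_u)-\pi(I_{u-1})\bigr)\one[H\cap I_u=\emptyset].
\end{equation}
All the coefficients in this sum are positive. We write $a_+=\max\{a,0\}$, and all logarithms are natural.

\section{Multiple targets with arbitrary success probabilities}\label{sec:general}

We first reduce the Hider's problem to a choice of marginal probabilities. Put $h(I)=\sum_{v\in I}h_v$ and $\Delta=\{h\in[0,1]^n:h([n])=k\}$.

Given $h\in\Delta$, cut $(0,k]$ into consecutive half-open segments of lengths $h_1,\ldots,h_n$. Choose $t$ uniformly in $(0,1]$, and hide a target at $v$ if the $v$th segment contains one of $t,t+1,\ldots,t+k-1$. No segment contains two of these points, so exactly $k$ vertices are chosen. We call this the \emph{systematic strategy} for $h$.

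\begin{lemma}\label{lem:systematic}
The systematic strategy for $h$ uses at most $n$ pure strategies. It leaves each interval $I$ free of targets with probability $(1-h(I))_+$.
\end{lemma}
\begin{proof}
Modulo $1$, the endpoints of the segments cut the range of $t$ into at most $n$ parts, on each of which $H$ is constant. The segments of $I$ form a single segment of length $h(I)$. This meets $t+\mathbb Z$ with probability $\min\{1,h(I)\}$.
\end{proof}

By the union bound, no strategy with marginals $h$ leaves $I$ free with smaller probability. The systematic strategy therefore minimizes the expectations of all the terms of~\eqref{eq:payoff} simultaneously.

Now form a directed graph on the intervals, with an arc $(I,J)$ whenever $J$ is obtained by deleting an end vertex of $I$. There are $n^2$ arcs, and searches are paths from $[n]$ to $\emptyset$. Let $\mathcal F$ be the set of pairs $(\varphi,\alpha)$ such that $\varphi$ is a unit flow from $[n]$ to $\emptyset$ and $0\le\alpha\le\varphi$ on every arc. Define
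\[
L(h,\alpha)=\pi(\emptyset)+\sum_{(I,J)}\alpha_{IJ}\bigl(\pi(I)-\pi(J)\bigr)\bigl(1-h(I)\bigr).
\]

\begin{theorem}\label{thm:general}
For any $k$ and any success probabilities, the non-adaptive game on $C_n$ has value
\begin{equation}\label{eq:minimax}
V=\min_{h\in\Delta}\max_{(\varphi,\alpha)\in\mathcal F}L(h,\alpha)
=\max_{(\varphi,\alpha)\in\mathcal F}\min_{h\in\Delta}L(h,\alpha).
\end{equation}
If $h$ attains the outer minimum, its systematic strategy is optimal. If $(\varphi,\alpha)$ attains the outer maximum, any random path with arc probabilities $\varphi$ is optimal.

Both problems are linear programs with $O(n^2)$ variables and constraints. For rational data, the value and optimal strategies can be computed exactly in polynomial time, with at most $n$ pure strategies for the Hider and at most $n^2$ for the Searcher.
\end{theorem}
\begin{proof}
The two optima agree by the minimax theorem. Given $h$ and a search $\sigma$, let $\varphi$ be the flow along $\sigma$, and put $\alpha_{IJ}=\varphi_{IJ}\one[h(I)<1]$. By~\eqref{eq:payoff} and Lemma~\ref{lem:systematic}, the payoff of $\sigma$ against the systematic strategy is $L(h,\alpha)$. This proves the Hider's guarantee.

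Conversely, let $(\varphi,\alpha)\in\mathcal F$, and decompose $\varphi$ into at most $n^2$ paths. For every $H$,
\[
\varphi_{IJ}\one[H\cap I=\emptyset]\ge\alpha_{IJ}(1-|H\cap I|).
\]
The resulting random search thus has payoff at least $L(\one_H,\alpha)$, where $\one_H\in\Delta$ is the indicator vector of $H$. This proves the Searcher's guarantee.

For fixed $h$, the inner maximum is a longest path problem. So the Hider's problem is to minimize $W_{[n]}$ subject to $h\in\Delta$, $W_\emptyset=\pi(\emptyset)$, and
\[
W_I\ge W_J,\qquad W_I\ge W_J+\bigl(\pi(I)-\pi(J)\bigr)\bigl(1-h(I)\bigr)\qquad\text{for each arc }(I,J).
\]
Dualizing the inner minimum over $\Delta$ gives the Searcher's program, with $O(n)$ variables and constraints in addition to those of $\mathcal F$. All coefficients have polynomial bit length.
\end{proof}

When targets are numerous, the solution is explicit. The next result includes the known case $k=n-1$.

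\begin{proposition}
Let $n\ge2$, $a_v=p_v/(1-p_v)$ and $a=\sum_va_v$. If $(n-k)(a_v+a_{v+1})\le a$ for all $v<n$, then $V=\pi(\emptyset)\bigl(1+(n-k)/a\bigr)$.
\end{proposition}
\begin{proof}
Note that $\pi(\{v\})-\pi(\emptyset)=\pi(\emptyset)/a_v$. Let $h_v=1-(n-k)a_v/a$. Then $h\in\Delta$, and $h(I)\ge1$ whenever $|I|\ge2$. Every search therefore has the stated payoff against the systematic strategy. The Searcher guarantees this payoff by finishing at $v$ with probability $a_v/a$, as the term $u=1$ of~\eqref{eq:payoff} shows.
\end{proof}

\section{Multiple targets with equal success probabilities}\label{sec:equal}

In this section every $p_v$ equals $p$. Write $n=mk+r$ with $0\le r<k$, and put
\[
q=1-p,\qquad K=\frac{1-p}{1-p^m},\qquad \Lambda=\frac{m^3K^2}{p}.
\]
Since $1/K=1+p+\cdots+p^{m-1}$, we have $K\ge q$, $mKp^m\le1\le mK$ and $\Lambda\ge m$.

\begin{theorem}\label{thm:equal}
Let $k\ge2$, and suppose that either \textup{(i)} $p^m\ge1/e$ or \textup{(ii)} $n\ge16\Lambda$. Then the non-adaptive game has value
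\begin{equation}\label{eq:value}
V=\frac rn\,p^{n-m}+\frac kn\sum_{u=0}^{m-1}p^{n-u}.
\end{equation}
The Hider plays optimally by taking $t$ uniform in $(0,1]$ and choosing the vertices $\lceil(t+j)n/k\rceil$, $j=0,\ldots,k-1$. The Searcher has an optimal mixture of searches that change direction at most once.
\end{theorem}

Condition (i) holds if $k\ge n\log(1/p)$. If (i) fails, then $16K^2<41q^2$. So one of the two conditions holds whenever $k^3\ge41n^2q^2/p$.

We reduce the theorem to a polynomial equation, and then solve that equation in each of the two cases.

\subsection{A sufficient condition for optimality}

Let $d=n-m$. For $0\le i\le d$, consider the searches
\[
\sigma_i^+=(1,\ldots,i,\ n,n-1,\ldots,i+1),\qquad
\sigma_i^-=(n,n-1,\ldots,i+m+1,\ 1,\ldots,i+m).
\]
Subscripts on polynomials denote coefficients. Write $\geo j=1+z+\cdots+z^{j-1}$, and define polynomials $A,B$ of degree $m-1$ by
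\[
A_t=\frac{1-p^{m-t}}{1-p^m},\qquad B_t=A_{m-1-t}\qquad(0\le t<m).
\]
Put $\beta=A(1)=B(1)\le m$.

\begin{lemma}\label{lem:cover}
Suppose that $x,y$ are polynomials of degree at most $d$ with non-negative coefficients, and that $xA+yB$ is a positive multiple of $\geo n$. Then the conclusions of Theorem~\ref{thm:equal} hold. An optimal Searcher strategy chooses $\sigma_i^+$ and $\sigma_i^-$ with probabilities proportional to $x_i$ and $y_i$.
\end{lemma}
\begin{proof}
The stated Hider strategy is systematic, with $h_v=k/n$. Put $w_u=p^{n-u}-p^{n-u+1}$. By Lemma~\ref{lem:systematic}, every search has payoff
\[
p^n+\sum_{u=1}^mw_u(1-uk/n)
\]
against it. Summation by parts shows that this is~\eqref{eq:value}.

The quantity $\sum_{u=1}^mw_u\one[v\in I_u]$ equals $(p^{n-m}-p^n)A_{v-i-1}$ under $\sigma_i^+$ and $(p^{n-m}-p^n)B_{v-i-1}$ under $\sigma_i^-$. By hypothesis, its expectation under the given mixture does not depend on $v$. Summing over $v$ shows that this expectation is $\sum_{u=1}^mw_uu/n$. Hence, for every $H$,
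\[
\E P(H,\sigma)\ge p^n+\E\sum_{u=1}^mw_u(1-|H\cap I_u|)=p^n+\sum_{u=1}^mw_u(1-uk/n).\qedhere
\]
\end{proof}

If $m=1$, take $x=\geo n$ and $y=0$. From now on $m\ge2$. Comparing coefficients gives
\begin{equation}\label{eq:AB}
(p-z)A=p-Kz\geo m,\qquad (1-pz)B=K\geo m-pz^m.
\end{equation}
Put $c=p(p+K)\ge p$, $S=p+K\geo d$ and $T=Kz\geo d+pz^d$. Substituting~\eqref{eq:AB} and expanding yields the two identities
\begin{align}
S(p-z)A+T(1-pz)B&=c(1-z^n),\label{eq:id1}\\
\bigl(K+p(1-z)\bigr)(p-z)A+Kz(1-pz)B&=c(1-z).\label{eq:id2}
\end{align}
The first uses $\geo d+z^d\geo m=\geo m+z^m\geo d=\geo n$.

\subsection{High success probabilities}

Let $Y$ be a random variable with $\Pr(Y=t)=B_t/\beta$, and let $\rho=(p+K(m-1))/2$. For integers $t$, define
\[
\bar Q(t)=\begin{cases}0,&t\le0,\\ \rho+Kt,&1\le t\le n-2m,\\ p+Kd,&t>n-2m.\end{cases}
\]
The next lemma proves Theorem~\ref{thm:equal} in case (i), since $k\ge2$ implies $n\ge2m$.

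\begin{lemma}\label{lem:explicit}
Let $n\ge2m$. Set $x_0=c$, $x_d=0$,
\begin{equation}\label{eq:x}
x_i=Kp^{m+1}-qKi+q\,\E\bar Q(i-Y)\qquad(1\le i<d),
\end{equation}
and $y_i=x_{d-i}$. Then $xA+yB=c\geo n$. If $p^m\ge1/e$, all these coefficients are non-negative.
\end{lemma}
\begin{proof}
The numbers $\bar Q(t)$ are the partial sums of the coefficients of
\[
Q=z\bigl(\rho+K\geo{n-2m+1}+\rho z^{n-2m}\bigr).
\]
We have $Q(1)=S(1)$ and $K-qp-qK=Kp^{m+1}$, which give the first of the formulas
\[
x=S-q\,\frac{S-QB/\beta}{1-z},\qquad y=T+q\,\frac{zT-QA/\beta}{1-z}.
\]
The second follows from $y(z)=z^dx(1/z)$, $T(z)=z^dS(1/z)$ and $Q(z)=z^{n-2m+2}Q(1/z)$. In $xA+yB$ the terms involving $Q$ cancel. What remains is the left side of~\eqref{eq:id1} divided by $1-z$, which is $c\geo n$.

For non-negativity, put $t_0=n-2m+1$ and write
\[
\bar Q(t)=(\rho+Kt)\one[t\ge1]+\bigl(\rho-K(t-t_0)\bigr)\one[t\ge t_0].
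\]
The second summand makes a non-negative contribution to~\eqref{eq:x}. Indeed, $\tau=i-t_0\le m-2$, and the probabilities $\Pr(Y=t)$ increase with $t$. So if $\tau\ge0$, then $\E(\tau-Y\mid Y\le\tau)\le\tau/2\le\rho/K$. It follows that
\[
\frac{x_i}{qK}\ge\frac{p^{m+1}}q+\frac\rho K\Pr(Y<i)-\E\min\{Y,i\}.
\]
The right side is constant for $i\ge m$, so we need only bound it for $1\le i\le m$.

We have $\E\min\{Y,i\}\le i-\Pr(Y<i)$. Also $B_t/(t+1)$ decreases with $t$, so comparison with the distribution proportional to $t+1$ gives $\Pr(Y<i)\ge i(i+1)/(m(m+1))$.

Now let $p\ge e^{-1/m}$. Using $1/(e^{1/m}-1)\ge m-1/2$, we obtain
\[
p^{m+1}/q\ge(m-\tfrac12)/e,\qquad p/K=p+\cdots+p^m\ge(1-1/e)(m-\tfrac12).
\]
In particular $1+\rho/K\ge0.8m$. With $\mu=0.8/(m+1)$, the right side above is therefore at least
\[
\frac{m-1/2}{e}-i+\mu i(i+1)\ge\frac{m-1/2}e-\frac{(1-\mu)^2}{4\mu}.
\]
This is positive, because for $m\ge2$,
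\[
\frac{(1-\mu)^2}{4\mu}=\frac{(m+0.2)^2}{3.2(m+1)}\le\frac{m-0.38}{3.2}<\frac{m-1/2}e.\qedhere
\]
\end{proof}

\subsection{Many targets}

In case (ii), we first solve the equation of Lemma~\ref{lem:cover} on a half-line, and then join the solution to its mirror image. Let
\[
\Phi(z)=(1-z)A(z)=1-K\sum_{u=1}^mp^{m-u}z^u,\qquad \frac1{\Phi(z)}=\sum_{i\ge0}\nu_iz^i.
\]
Then $\nu$ is a renewal sequence, and $\nu_i\ge0$. We estimate its convergence by the classical method of partial fractions.

\begin{lemma}\label{lem:renewal}
The sequence $\nu_i$ tends to $1/\beta$ geometrically, and $|\beta\nu_i-1|\le1/4$ for $i\ge4\Lambda$.
\end{lemma}
\begin{proof}
By~\eqref{eq:AB},
\begin{equation}\label{eq:trinomial}
(p-z)\Phi(z)=Kz^{m+1}-(p+K)z+p.
\end{equation}
Let $\gamma=p/K$. For each $m$th root of unity $\omega$, consider the map
\[
w\longmapsto\omega\bigl(1+\gamma(1-w)\bigr)^{-1/m},
\]
using the principal branch. On the closed unit disc the bracket has real part at least $1$, so the map sends the disc continuously into itself. By Brouwer's theorem it has a fixed point $w_\omega\ne0$, and we take $w_1=1$. These $m$ points are distinct. Their reciprocals are zeros of~\eqref{eq:trinomial} other than $p$, so they are all the zeros of $\Phi$.

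Differentiating~\eqref{eq:trinomial} at such a zero $z=1/w$ gives
\[
-z\Phi'(z)=m+1-\frac{1-mKp^m}{1-pw}.
\]
This equals $\beta$ at $w=1$. Its modulus is at least $\beta$ at every other zero, since $|1-pw|\ge q$. Partial fractions therefore give
\[
|\beta\nu_i-1|\le\sum_{\omega\ne1}|w_\omega|^i.
\]

Suppose that $\omega$ has argument $\pm2\pi j/m$ with $1\le j\le m/2$, and let $w=w_\omega$. The angle $\phi\in[0,\pi]$ between $w$ and the positive axis is at least $2\pi j/m-\pi/(2m)\ge3\pi j/(2m)$. Thus $|1-w|\ge\sin(\phi/2)\ge3j/(2m)$. Since $2\operatorname{Re}(1-w)\ge|1-w|^2$ and $\gamma(1+\gamma)\ge m^3/\Lambda$,
\[
|w|^{-2m}=|1+\gamma(1-w)|^2\ge1+\gamma(1+\gamma)|1-w|^2\ge1+\frac{9j^2m}{4\Lambda}.
\]
This proves geometric convergence. As $\Lambda\ge m$, Bernoulli's inequality gives $|w|^{-2\Lambda}\ge1+9j^2/4$. So for $i\ge4\Lambda$,
\[
|\beta\nu_i-1|\le2\sum_{j\ge1}\Bigl(1+\frac{9j^2}4\Bigr)^{-2}
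\le\frac{32}{169}+\frac{32}{81}\Bigl(\frac{\pi^4}{90}-1\Bigr)<\frac14.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal} in case \textup{(ii)}]
Polynomials act on sequences indexed by $\mathbb Z$ by convolution, so that $(zG)_i=G_{i-1}$. Set $\nu_i=0$ for $i<0$, and define
\[
\delta_i=\nu_i-\frac1\beta,\qquad G_i=-\sum_{j>i}\delta_j,\qquad \kappa=\frac Kc\,z(1-pz)G.
\]
We have $(A\nu)_i=1$ for $i\ge0$, so $(AG)_i=0$ for $i\ge-1$. Also $(1-z)G=\delta$. Together with~\eqref{eq:id2}, this gives
\begin{equation}\label{eq:kappa}
(A\kappa)_i=0,\qquad(B\kappa)_i=\delta_i\qquad(i\ge1).
\end{equation}

Let $i\ge4\Lambda$. A positive combination of $G_i,\ldots,G_{i+m-1}$ vanishes, and consecutive terms differ by at most $1/(4\beta)$ by Lemma~\ref{lem:renewal}. Hence $|G_i|\le(m-1)/(4\beta)$, and
\begin{equation}\label{eq:kappabound}
|\kappa_{i+1}|=\frac Kc|qG_i+p\delta_i|\le\frac Kp\cdot\frac{qm+1}{4\beta}\le\frac{\Lambda}{2m^2\beta}.
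\end{equation}

Let $\chi$ be the function that is $0$ up to $4\Lambda+m$, is $1$ from $5\Lambda+m$ onwards, and is linear in between. Put
\[
\zeta_i=\chi(i)\kappa_i+\frac{\one[i\ge4\Lambda]}{2\beta^2},\qquad x'=\nu-B\zeta,\qquad y'=A\zeta.
\]
Both $x'$ and $y'$ vanish at negative indices, and $(Ax'+By')_i=1$ for $i\ge0$.

We check that they are non-negative. For $i<4\Lambda$ we have $(x'_i,y'_i)=(\nu_i,0)$. For $4\Lambda\le i\le4\Lambda+m$ we have $y'_i\ge0$ and $x'_i\ge3/(4\beta)-1/(2\beta)$.

For $i>4\Lambda+m$, replace each $\chi(i-t)$ in the convolutions by $\bar\chi=\chi(i-(m-1)/2)$. By~\eqref{eq:kappabound}, the error in either convolution is at most
\[
\beta\cdot\frac m{2\Lambda}\cdot\frac\Lambda{2m^2\beta}=\frac1{4m}\le\frac1{4\beta}.
\]
By~\eqref{eq:kappa}, up to this error $y'_i$ equals $1/(2\beta)$ and $x'_i$ equals $1/(2\beta)+(1-\bar\chi)\delta_i$. Both are therefore non-negative. For $i\ge7\Lambda$ there is no error and $\bar\chi=1$, so $x'_i=y'_i=1/(2\beta)$.

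Finally, define
\[
(x_i,y_i)=\begin{cases}(x'_i,y'_i),&i\le d-7\Lambda,\\(y'_{d-i},x'_{d-i}),&i\ge7\Lambda.\end{cases}
\]
The two definitions agree on their overlap, and $x,y$ vanish outside $0,\ldots,d$. Since $d-14\Lambda\ge m$, any $m$ consecutive indices lie within one of the two ranges. So for $0\le j<n$, the coefficient $(xA+yB)_j$ equals either $(Ax'+By')_j$ or $(Ax'+By')_{n-1-j}$, and both are $1$. Lemma~\ref{lem:cover} completes the proof.
\end{proof}

\section{The continuous game}\label{sec:cont}

The Hider now chooses $k$ points on a rooted circle of length $1$. A non-adaptive search is an increasing family of connected sets that starts at the root and has measure $t$ at time $t$. If all the targets have first been reached by time $T$ (defined as an infimum), the payoff is $p^T$, where $0<p<1$.

Cut the circle at the root. The unsearched region of length $u$ is then an interval $I_u$, with endpoints $l_u$ and $r_u=l_u+u$, and these intervals are nested. In the searches we construct they are open. We write $U$ for the length still unsearched when the last target is found.

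Proposition~12 of \citet{LX} states that $p^{1-1/(2k)}\le V\le V^*$, where
\[
V^*=\int_0^1p^{1-t/k}\,dt=\frac{k(p-p^{1-1/k})}{\log p}.
\]
The upper bound is guaranteed by the strategy $h^*$ of \citet{L13}, which chooses $x,x+1/k,\ldots,x+(k-1)/k$ with $x$ uniform in $[0,1/k]$. Throughout this section,
\[
\lambda=\log(1/p),\qquad\theta=\lambda/k.
\]

\subsection{The exact value}

Let $V_n$ be the value of the discrete game on $C_n$ with $k$ targets and common success probability $p^{1/n}$. By the next lemma, Theorem~\ref{thm:general} gives the continuous value to any desired accuracy.

\begin{lemma}\label{lem:discretize}
The continuous game has a value $V$, and $V_n\le V\le p^{-1/n}V_n$ for all $n\ge k$.
\end{lemma}
\begin{proof}
Cut the circle into $n$ equal arcs. The Searcher guarantees $V_n$ by treating the arcs as vertices, since some $k$ arcs contain all the targets. The Hider can play an optimal discrete strategy on the midpoints of the arcs. Any continuous search visits these in an admissible discrete order, and reaches the $j$th no earlier than time $(j-1)/n$. So he guarantees $p^{-1/n}V_n$. Letting $n\to\infty$ shows that the value exists.
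\end{proof}

\begin{theorem}\label{thm:cont}
Suppose that $k\ge2$ and $\lambda\le\max\{k,k^{3/2}/7\}$, or that $k=2$ and $p\ge1/25$. Then $V=V^*$ and $h^*$ is optimal. The Searcher has an optimal mixture of searches that change direction at most once. In particular, this holds for all $k\ge2$ and $p\ge0.05$.
\end{theorem}
\begin{proof}
Take $n=km$, so that each vertex has success probability $e^{-\theta/m}$. As $m\to\infty$, the parameters of Section~\ref{sec:equal} satisfy $mq\to\theta$ and $mK\to\xi$, where $\xi=\theta/(1-e^{-\theta})$. We claim that Lemma~\ref{lem:cover} applies for all large $m$.

If $\theta\le1$, condition (i) holds. If $1<\theta\le\sqrt k/7$, then $16\xi^2<41\theta^2<k$, so (ii) holds for large $m$.

If $k=2$, we use Lemma~\ref{lem:explicit}, where now $\bar Q(t)$ is constant for $t\ge1$. Put $a=(\xi-1)/2$ and $v=\theta i/m$. Uniformly for $1\le i<m$, we have $\Pr(Y<i)=\xi(v-1+e^{-v})/(\theta(\xi-1))+o(1)$. So~\eqref{eq:x} gives
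\[
\frac{mx_i}\xi=e^{-\theta}-v+\Bigl(1+\frac1a\Bigr)(v-1+e^{-v})+o(1).
\]
The main term is smallest at $v=\log(1+a)$, where it equals $e^{-\theta}-1+\log(1+a)/a$. This decreases with $\theta$. At $\theta=\log5$ we have $a<0.506$ and $\log(1+a)/a>0.809$, so the minimum is positive. This proves the claim.

Thus $V_{km}=m^{-1}\sum_{u=0}^{m-1}p^{1-u/(km)}$ for large $m$. This tends to $V^*$, so $V=V^*$ by Lemma~\ref{lem:discretize}.

The discrete optimal strategies give distributions of an initial direction and a turning point in $[0,1]$. Take a weakly convergent subsequence. For fixed $H$, the payoff is upper semicontinuous in the turning point, since a target at that point is found before the turn. The limit distribution therefore guarantees $V^*$ against every $H$. The last assertion follows from $\log20<3$.
\end{proof}

\subsection{When the uniform Hider strategy is not optimal}

For the rest of this section we rescale the circle to $[0,\lambda]$, so that the payoff is $pe^U$.

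Let $M$ be continuous and non-decreasing, with $M(\lambda)-M(0)\le k$. The Hider may choose $t$ uniformly in $(0,1)$ and hide a target wherever $M-M(0)$ crosses $t+\mathbb Z$, placing any spare targets arbitrarily. As in Lemma~\ref{lem:systematic}, every search then satisfies
\begin{equation}\label{eq:contpay}
\E e^U\le1+\int_0^\lambda e^u\bigl(1-M(r_u)+M(l_u)\bigr)_+\,du.
\end{equation}

For $0<b\le\lambda$, let $X_b$ have density $e^u/(e^b-1)$ on $[0,b]$. Its mean is $\ell(b)=b-1+b/(e^b-1)$, and its variance is $1-b^2e^b/(e^b-1)^2<1$.

\begin{lemma}\label{lem:taylor}
Let $F$ be twice continuously differentiable with $|F''|\le C$, and let $X=X_b$. For any search, with $x=\E l_X$,
\[
\E\bigl(F(r_X)-F(l_X)\bigr)\ge F(x+\ell(b))-F(x)-C/2.
\]
\end{lemma}
\begin{proof}
Nesting gives $|l_u-l_v|+|r_u-r_v|=|u-v|$. Squaring this for two independent copies of $X$ shows that $\operatorname{Var}l_X+\operatorname{Var}r_X\le\operatorname{Var}X<1$. Now apply Taylor's theorem at the means of $l_X$ and $r_X$.
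\end{proof}

The next result shows that the order $k^{3/2}$ in Theorem~\ref{thm:cont} cannot be increased.

\begin{proposition}\label{prop:sharp}
Let $\ell=\ell(\theta)$. If $|\sin(\pi\lambda/\ell)|>\pi^2\lambda/\ell^3$, then $V<V^*$. For every sufficiently large $k$, this happens for some $p$ with $\lambda\le4k^{3/2}$.
\end{proposition}
\begin{proof}
Let $\eta=2|\sin(\pi\lambda/\ell)|/\lambda$ and
\[
F(x)=\eta x\pm\sin\bigl(2\pi(x-\lambda/2)/\ell\bigr),
\]
with the sign chosen so that $F(0)=F(\lambda)$. By Lemma~\ref{lem:taylor} with $b=\theta$, every search satisfies
\[
\E\bigl(F(r_X)-F(l_X)\bigr)\ge\eta\ell-2\pi^2/\ell^2=:g>0.
\]
For small $\varepsilon>0$, the function $M(x)=x/\theta+\varepsilon F(x)$ is increasing, and $M(\lambda)-M(0)=k$.

In~\eqref{eq:contpay}, drop the positive part and integrate only over $[0,\theta]$. This changes the integrand by $O(\varepsilon)$ on a set of length $O(\varepsilon)$, uniformly over searches. Hence
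\[
\E e^U\le V^*/p-\varepsilon(e^\theta-1)g+O(\varepsilon^2),
\]
which proves the first assertion.

Now let $\theta$ range over $[3.5\sqrt k,4\sqrt k]$. Then $\pi^2\lambda/\ell^3\le\pi^2/12.25+o(1)<1$. Meanwhile $\lambda/\ell=k+k/\theta+O(1)$ varies continuously over a range whose length tends to infinity. For large $k$ it takes a value in $\mathbb Z+1/2$, where the sine has modulus~$1$.
\end{proof}

\subsection{Approximately optimal strategies for small success probabilities}

Outside the range of Theorem~\ref{thm:cont}, we use a Searcher strategy built from a random partition of the circle.

\begin{lemma}\label{lem:partition}
Let $N>k$ and $d\ge1$ be integers. Suppose that $N$ is a sum of integers in $[d+1,\,1+\lambda/N]$. Then
\[
V\ge(1+1/d)^d\,(1-k/N)\,p^{1-1/N}.
\]
\end{lemma}
\begin{proof}
Put $D=\lambda/N$. Cut $[0,\lambda]$ into blocks, one of length $(s+1)D$ for each summand $s+1$. In such a block, let $(\varepsilon_0,\ldots,\varepsilon_s)$ be uniform among non-negative vectors with sum $s+1$. Cut the block into consecutive open pieces of lengths $a+t_j$, where $a=D-s\ge0$ and $t_j=s+1-\varepsilon_j$.

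We have $\Pr(t_j\le t)=(t/(s+1))^s$ for $0\le t\le s+1$. Also, $\gamma_j=(\varepsilon_0+\cdots+\varepsilon_{j-1})/t_j$ lies in $[0,1]$ and is independent of $t_j$. Measured from the start of the block, piece $j$ is the member $t=t_j$ of the nested family
\[
\bigl(j(D+1)-\gamma_jt,\ \ j(D+1)+a+(1-\gamma_j)t\bigr),\qquad0\le t\le s+1.
\]
All these intervals lie in the block. Extend the family to a search depending only on $\gamma_j$.

Fix $H$, and let $U_j$ be the value of $U$ for this search. If piece $j$ contains no target, then $U_j\ge a+t_j$. By independence and the inequality $(x_+)^s\le(s/e)^se^x$,
\[
\Pr(\text{piece $j$ contains no target})\le\E\Bigl(\frac{(U_j-a)_+}{s+1}\Bigr)^s\le e^{-D}(1+1/s)^{-s}\,\E e^{U_j}.
\]
At least $N-k$ of the $N$ pieces contain no target, and $(1+1/s)^s\ge(1+1/d)^d$. Summing over all pieces shows that a uniform choice among the $N$ searches gives the bound.
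\end{proof}

\begin{theorem}\label{thm:asymptotic}
The value of the continuous non-adaptive game satisfies the following.
\begin{enumerate}
\item[\textup{(a)}] For all $k$ and $p$, we have $p^{1/(k(k+1))}V^*\le V\le V^*$.
\item[\textup{(b)}] If $\lambda\ge k(k+1)$, then
\[
\frac{(1+1/k)^k}{k+1}\,p^{k/(k+1)}\le V\le\frac e{k+1}\,p^{k/(k+1)}.
\]
\item[\textup{(c)}] As $k\to\infty$, uniformly in $p\in(0,1)$ and with $N$ ranging over integers,
\[
V=\bigl(1+O(k^{-1/3})\bigr)\cdot
\begin{cases}V^*,&\lambda\le k^{5/3},\\[2pt]
e\max\limits_{N>k}\,(1-k/N)\,p^{1-1/N},&\lambda>k^{5/3}.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let the Searcher go clockwise to a uniformly random point, and then search anticlockwise from the root. The targets cut $[0,\lambda]$ into gaps of lengths $g_0,\ldots,g_k$, and $U$ is at least the distance from the turning point to the right end of its gap. By convexity,
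\[
p\,\E e^U\ge\frac p\lambda\sum_{j=0}^k(e^{g_j}-1)\ge\int_0^1p^{1-t/(k+1)}\,dt\ge p^{1/(k(k+1))}V^*.
\]

(b) The lower bound is Lemma~\ref{lem:partition} with $N=k+1$ and $d=k$. For the upper bound, put $b=\lambda/(k+1)+1$ and $a=b-k-1\ge0$, so that $a+kb=\lambda$. Let the Hider take $x$ uniform in $[a,b]$ and choose $x,x+b,\ldots,x+(k-1)b$. These include all points of $x+b\mathbb Z$ in $(0,\lambda)$. An interval of length $u$ therefore misses them with probability at most
\[
\min\{1,(b-u)_+/(k+1)\}=\Pr(x>u).
\]
So every search has $\E e^U\le\E e^x\le e^b/(k+1)$.

(c) For $\lambda\le k^{5/3}$, use (a). Otherwise put
\[
Z=e\max_{N>k}(1-k/N)e^{\lambda/N}.
\]
The function $t\mapsto(1-kt)e^{\lambda t}$ increases up to $t=1/k-1/\lambda$ and then decreases. If $\lambda\ge k(k+1)$, the maximum is at $N=k+1$ and (b) applies. It remains to show that $V/p=(1+O(k^{-1/3}))Z$ when $k$ is large and $k^{2/3}\le\theta\le k+1$.

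In this range a maximizing $N$ is at most $2k$. Let $d=\lfloor k^{2/3}/4\rfloor$. Then $N$ is a sum of integers in $[d+1,2d+1]$, and $2d\le\lambda/N$. Lemma~\ref{lem:partition} gives the required lower bound.

For the upper bound, put
\[
R=k^{2/3}/4,\qquad\eta=R^{-2},\qquad W=\bigl(1+(k+1)\eta\bigr)e^{2R/k}Z=\bigl(1+O(k^{-1/3})\bigr)Z.
\]
The term $N=k+1$ shows that $Z\ge e^\theta/(k+1)$, so $W\ge e^{R+2}$ for large $k$. We claim that
\begin{equation}\label{eq:allN}
(1+\eta-k/N)\,e^{(\lambda+2R)/N+1}\le W\qquad\text{for all }N\ge1.
\end{equation}
For $N>k$ this follows from $1-k/N\ge1/(k+1)$. For $N=k$ the left side is at most $e(k+1)\eta e^{2R/k}Z\le W$. For $N<k$ it is negative.

On $[0,\lambda+2R]$, define
\[
M_0(x)=\max\Bigl\{0,\ \max_{N\ge1}N\bigl(1+\eta-We^{-x/N-1}\bigr)\Bigr\}.
\]
Terms with $x/N<R$ are negative, so only finitely many $N$ matter. Thus $M_0$ is continuous and non-decreasing, and $0\le M_0\le k$ by~\eqref{eq:allN}.

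For $x\le y$, convexity gives $(N+1)e^{-y/(N+1)}\le Ne^{-x/N}+e^{-(y-x)}$. Hence
\begin{equation}\label{eq:increment}
M_0(y)-M_0(x)\ge1+\eta-We^{-(y-x)-1}.
\end{equation}
(When $M_0(x)=0$, use the term $N=1$ at $y$.) Next, if $M_0(y)>0$ is attained at $N$, then $y/N\ge R$ and
\[
M_0(y-R)\ge M_0(y-y/N)\ge\frac{N-1}NM_0(y)\ge M_0(y)-2.
\]
So all increments of $M_0$ over a distance $R$ lie in $[0,2]$.

For $0\le x\le\lambda$, let
\[
M(x)=R^{-2}\int_0^R\!\!\int_0^RM_0(x+s+t)\,ds\,dt.
\]
This function is non-decreasing, takes values in $[0,k]$, and also satisfies~\eqref{eq:increment}. Moreover,
\[
|M''(x)|=R^{-2}\,|M_0(x+2R)-2M_0(x+R)+M_0(x)|\le2\eta.
\]
Let the Hider use $M$. Given a search, put $b=\sup\{u:M(r_u)-M(l_u)<1\}$ and $X=X_b$. By~\eqref{eq:contpay}, Lemma~\ref{lem:taylor} and~\eqref{eq:increment},
\[
\E e^U\le1+(e^b-1)\,\E\bigl(1-M(r_X)+M(l_X)\bigr)\le1+(e^b-1)We^{-\ell(b)-1}\le1+W.
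\]
Since $W\ge e^{R+2}$, this is $(1+O(k^{-1/3}))Z$.
\end{proof}

The adaptive value is $p^{k/(k+1)}$ \citep[Theorem~11]{LX}. So when $\lambda\ge k(k+1)$, part (b) shows that adaptivity multiplies the probability of rescue by a factor between $(k+1)/e$ and $(k+1)/(1+1/k)^k$.

\section{Conclusion}\label{sec:conc}

On a cycle, the unsearched region is always an interval, and systematic sampling places a target in every interval as often as the marginals allow. This reduces the non-adaptive game, with any number of targets and any success probabilities, to small linear programs. For equal probabilities, evenly spaced targets are optimal in the ranges given by Theorems~\ref{thm:equal} and~\ref{thm:cont}, but Proposition~\ref{prop:sharp} shows that they are not always optimal.

We have not found a closed form that holds for all parameters, nor the exact set of $p$ for which $V=V^*$. Our method also does not cover the adaptive game with several targets and unequal probabilities, since there the chain of unsearched intervals depends on $H$.

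\end{document}
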